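# The exact cost of an unknown noise level in estimating proportionally sparse normal means

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the estimation of $p$ normal means when the noise level $\sigma$ is unknown and at most a proportion $q$ of the means are non-zero. Suppose that $q$ stays away from zero and that the signals are bounded by $B\sigma$, where $(\log p)^4\le B\le p^{1/4}$. We show that the minimax regret against the best coordinatewise rule is asymptotic to $\{1-(1+c(q)/\log p)^{-1/2}\}^2$. Here $c(q)$ solves an extremal problem for characteristic functions. It equals $-2\log(1-2q)$ for $q\le0.432$ and behaves like $2\pi/(1-q)^2$ as $q\to1$. Adapting to all fixed $q$ costs a factor of exactly four. This is attained by a scale-invariant empirical Bayes estimator and, when $B=p^{o(1)}$, by a fully Bayes estimator. For signals of unrestricted size there is a sharp threshold: an estimator that is consistent under sparsity can asymptotically match the worst-case risk of the maximum likelihood estimator if and only if the guaranteed proportion of zeros is asymptotically at least $\sqrt{2\pi/\log p}$.

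**KEYWORDS**
Sparsity; unknown variance; scale invariance; compound decision; adaptation; minimax regret

**MATHEMATICS SUBJECT CLASSIFICATION**
62C12; 62C20; 62F15

## 1. Introduction

A shrinkage method has to decide how much of the variation in the data is noise. Consider the model

$$\mathbf X\mid\boldsymbol\theta,\sigma\sim N(\boldsymbol\theta,\sigma^2\mathbf I_p),\tag{1}$$

where both $\boldsymbol\theta$ and $\sigma$ are unknown and there are no replicates. We use the normalized risk

$$R(\hat{\boldsymbol\theta};\boldsymbol\theta,\sigma)=\frac{E\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|^2}{p\sigma^2},$$

so that the maximum likelihood estimator (MLE) $\mathbf X$ has risk one.

Yu, Xu and Cao [1] ask for a default prior in (1) that is scale invariant and adapts to both the sparsity level and the signal sizes. Their adaptive normal-hypergeometric-inverted-beta (ANHIB) prior extends the horseshoe [2] by learning its shape. Their simulations have 5% to 20% signals and unknown $\sigma$, whereas their theorems concern one coordinate with known $\sigma$. This leaves the underlying question open: how well can any procedure adapt when it must also learn the scale?

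A natural benchmark is the oracle of Robbins [3]. It knows $\sigma$ and the empirical distribution of the means, and hence the sparsity level and all the signal sizes. With known $\sigma$, empirical Bayes methods approach its risk [4,5]. The excess risk can be made polynomially small in $p$ [5], also by Dirichlet process priors [6].

Less is known when $\sigma$ is unknown. Wakayama [7] obtains sharp risk results for hierarchical shrinkage priors when the proportion of signals is polynomially small. Donoho and Reeves [8] show that the Bayes risk for a sparse signal can be achieved without knowing the noise level. For $\sigma^2$ itself, minimax rates are known under smoothness of the signal distribution [9] and under a fixed bound on the means [12]. Under sparsity alone, Comminges et al. [10] find the rate when the proportion of signals is below a small constant, and Kotekal and Gao [11] extend it to proportions below one half. These rates leave the constants undetermined, and they do not give the cost of unknown $\sigma$ for estimating $\boldsymbol\theta$.

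We determine this cost, with its constant, when the proportion of signals stays away from zero and the signals obey a growing bound. The proportion may exceed one half or tend to one. We also find the exact constant for estimating $\sigma^2$ and the exact price of not knowing the sparsity level, and we construct scale-invariant Bayes procedures that pay only this price. Finally, without any bound on the signals, we find how many zeros are needed before a method designed for sparse data can be as safe as the MLE.

Section 2 constructs the estimators and studies the constant that governs the problem. Section 3 states the risk results, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2. Scale-invariant adaptive priors

### 2.1. Construction of the estimators

Write $\Delta_u$ for the point mass at $u$ and $N_v$ for the law $N(0,v)$. Let $f_{G,v}$ and $F_{G,v}$ be the density and distribution function of $G*N_v$. Let $\mathcal G_q$ be the set of probability measures $G$ with $G\{0\}\ge1-q$.

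Many pairs $(G,v)$ fit the same data, since part of the noise can always be attributed to the signal. Both of our adaptive procedures resolve this by preferring the sparsest explanation.

**An empirical Bayes estimator.** Let $\mathbb F$ be the empirical distribution function of the $X_i$, and put

$$\mathcal C_q=\{(G,v):G\in\mathcal G_q,\ v>0,\ \|F_{G,v}-\mathbb F\|_\infty<p^{-1/2}\log p\}.$$

Let $\hat q$ be the smallest of $0,1/p,\dots,1$ for which this set is non-empty, and choose $(\hat G,\hat v)\in\mathcal C_{\hat q}$. Selecting the simplest distribution in such a neighbourhood follows Donoho [13]. Define

$$\hat\theta_{\mathrm{EB},i}=X_i+\hat v\,\psi_{\hat G,\hat v}(X_i),\qquad \psi_{G,v}=\frac{f'_{G,v}}{f_{G,v}+\rho/\sqrt v},\qquad \rho=p^{-1/3}.\tag{2}$$

This is a regularized Bayes rule, similar to that in [5]. It is the posterior mean under $\hat G$ plus a small multiple of Lebesgue measure, and the flat component protects isolated large signals.

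The set $\mathcal C_1$ is almost surely non-empty, and $\mathcal C_q$ is open in $\mathcal G_q\times(0,\infty)$ for the weak topology. We choose the first feasible member of a fixed countable dense set, working with $\mathbf X/\|\mathbf X\|$ and then rescaling. This makes (2) measurable and invariant to the unit of measurement.

When $q$ is known, round it down to a multiple of $1/p$, and let $v_-$ and $v_+$ be the infimum and supremum of $v$ over $\mathcal C_q$. Put

$$\hat\sigma_q^2=\sqrt{v_-v_+},\qquad \hat\theta_{q,i}=X_i+\hat\sigma_q^2\,\psi_{\hat G,\hat v}(X_i),\tag{3}$$

with $\hat\sigma_q^2=\hat v$ if $\mathcal C_q$ is empty.

**A fully Bayes estimator.** Given a bound $B$ on the standardized signals, let $\hat{\boldsymbol\theta}_{\mathrm{FB}}$ be the posterior mean under

$$\begin{gathered}\theta_i/\sigma\mid\omega,H,\sigma\ \overset{\text{iid}}\sim\ \omega\Delta_0+(1-\omega)H,\\ \omega\sim\mathrm{Beta}(B^3,1),\qquad H\sim\mathrm{DP}(\mathrm{Unif}[-B,B]),\qquad \pi(\sigma^2)\propto1/\sigma^2.\end{gathered}\tag{4}$$

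The three hyper-priors are independent, and the base measure of the Dirichlet process has mass one. The weight $\omega$ plays the role of the mean shrinkage parameter in [1], but its hyper-prior is tilted towards sparsity.

### 2.2. The ambiguity between signal and noise

Write $\widetilde G(t)=\int e^{itu}G(\mathrm du)$. A sample of size $p$ with unit noise reveals $\widetilde G$ only up to frequency about $\sqrt{\log p}$. Rescaling this band to $[-1,1]$ leads to the following definition. Probability measures $(G_1,G_2)$ form a *$c$-pair* if

$$\widetilde G_1(t)=e^{-ct^2/2}\,\widetilde G_2(t)\quad\text{for }|t|\le1.\tag{5}$$

Set

$$c(q)=\sup\{c\ge0:\text{there is a $c$-pair with }G_1,G_2\in\mathcal G_q\}.$$

**Theorem 2.1.** *The function $c(q)$ is positive, non-decreasing and continuous on $(0,1)$. Moreover:*

(1) *If $q\le(1-e^{-2})/2=0.432\ldots$, then $c(q)=-2\log(1-2q)$.*

(2) *For every $q$, $c(q)\le2\pi/(1-q)^2$, and the ratio of the two sides tends to one as $q\to1$.*

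The proof is given in Appendix A.1.

## 3. Theoretical properties

Let $\Theta(q)$ contain all $(\boldsymbol\theta,\sigma)$ such that $\boldsymbol\theta$ has at most $qp$ non-zero entries. Let $\Theta(q,B)$ be the subset on which $\max_i|\theta_i|\le B\sigma$. Throughout,

$$(\log p)^4\le B\le p^{1/4}.\tag{6}$$

The oracle risk $R^*(\boldsymbol\theta,\sigma)$ is the smallest risk of a rule $\hat\theta_i=t(X_i)$, where the function $t$ may depend on $(\boldsymbol\theta,\sigma)$. Define

$$\operatorname{Reg}(\hat{\boldsymbol\theta};q)=\sup_{\Theta(q,B)}\{R(\hat{\boldsymbol\theta};\boldsymbol\theta,\sigma)-R^*(\boldsymbol\theta,\sigma)\},\qquad \mathcal R_p(q)=\inf_{\hat{\boldsymbol\theta}}\operatorname{Reg}(\hat{\boldsymbol\theta};q).$$

The infimum is over all estimators, invariant or not. Some restriction on signal size is needed here, because the oracle can recover widely separated means almost exactly.

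Limits are taken as $p\to\infty$, and $q\in(0,1)$ may depend on $p$. We write

$$\delta=\frac{c(q)}{\log p}.$$

Several statements use the following condition, under which $\delta$ is bounded:

$$\liminf q>0,\qquad \liminf\,(1-q)\sqrt{\log p}>0.\tag{7}$$

### 3.1. The exact minimax regret

The first result bounds the disagreement between two sparse explanations of the same data.

**Lemma 3.1.** *Let $\epsilon=p^{-1/2+o(1)}$. Let $D$ be the supremum of $v_2/v_1-1$ over all $G_1,G_2\in\mathcal G_q$ and $v_1,v_2>0$ with $\|F_{G_1,v_1}-F_{G_2,v_2}\|_\infty\le2\epsilon$. Under (7), $D\le(1+o(1))\delta$. If $q\to0$, then $D\le q+p^{-1/5}$ for large $p$.*

The proof is given in Appendix A.2. This ambiguity accounts for the whole leading term of the regret.

**Theorem 3.2.** (1) *Assume (6) and $\liminf q>0$. Then*

$$\mathcal R_p(q)=(1+o(1))\left(1-\frac1{\sqrt{1+\delta}}\right)^2.$$

*Under (7), this is attained by $\hat{\boldsymbol\theta}_q$.*

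(2) *Assume (7) and fix $\eta\in(0,1)$. Then*

$$\sup_{\Theta(q)}P\Big\{|\log(\hat\sigma_q^2/\sigma^2)|>\tfrac{1+\eta}2\log(1+\delta)\Big\}\to0,$$

*whereas every estimator $\hat\sigma^2$ satisfies*

$$\sup_{\Theta(q)}P\Big\{|\log(\hat\sigma^2/\sigma^2)|>\tfrac{1-\eta}2\log(1+\delta)\Big\}\ge\tfrac12-o(1).$$

The proof is given in Appendix A.5.

**Remark.** For fixed $q\le0.432$, which covers all sparsity levels simulated in [1],

$$\mathcal R_p(q)\sim\left\{\frac{\log(1-2q)}{\log p}\right\}^2.$$

The regret vanishes if and only if $(1-q)\sqrt{\log p}\to\infty$. Thus the oracle can be matched even when almost every coordinate is a signal.

### 3.2. Adaptation to the sparsity level

The estimators (2) and (4) do not use $q$.

**Theorem 3.3.** *Assume (6).*

(1) *Under (7),*

$$\operatorname{Reg}(\hat{\boldsymbol\theta}_{\mathrm{EB}};q)\le(1+o(1))\frac{\delta^2}{1+\delta}.$$

*The same holds for $\hat{\boldsymbol\theta}_{\mathrm{FB}}$ if $B=p^{o(1)}$. For fixed $q$, the bound equals $(4+o(1))\mathcal R_p(q)$.*

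(2) *If an estimator satisfies $\limsup\operatorname{Reg}(\hat{\boldsymbol\theta};q)/\mathcal R_p(q)\le M$ for every fixed $q\in(0,1)$, then $M\ge4$.*

(3) *Let $q\to1$ subject to (7). Every estimator with $\operatorname{Reg}(\hat{\boldsymbol\theta};1/2)=o(\delta^2)$ has*

$$\operatorname{Reg}(\hat{\boldsymbol\theta};q)\ge(1-o(1))\frac{\delta^2}{1+\delta}.$$

The proof is given in Appendix A.6. Part (3) applies to every estimator that attains the optimal rate at $q=1/2$.

**Remark.** Centred normal scale mixtures, including the ANHIB and horseshoe priors, cannot have vanishing regret at fixed $q$. Their posterior means lie between $0$ and $X_i$. If $\lfloor qp\rfloor$ means equal $B\sigma$ and the rest are zero, the oracle risk tends to zero. The signals observed with negative noise contribute at least $q/2-o(1)$ to the risk of any such estimator.

### 3.3. Robustness to dense and large signals

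We now drop the bound on the signals. Call an estimator *consistent under sparsity* if $\sup_{\Theta(q')}R\to0$ for every sequence $q'\to0$. A default method should have this property without doing worse than the MLE on dense data.

**Theorem 3.4.** (1) *If $q\to0$, then*

$$\sup_{\Theta(q)}R(\hat{\boldsymbol\theta}_{\mathrm{EB}};\boldsymbol\theta,\sigma)\le(2+o(1))\,q\log(1/q)+O(p^{-1/20}).$$

*In particular, $\hat{\boldsymbol\theta}_{\mathrm{EB}}$ is consistent under sparsity.*

(2) *Suppose that $(1-q)\sqrt{\log p}\to\gamma\in(0,\infty)$. Every estimator that is consistent under sparsity satisfies*

$$\liminf\ \sup_{\Theta(q)}R(\hat{\boldsymbol\theta};\boldsymbol\theta,\sigma)\ge\max\left(1,\frac{2\pi}{\gamma^2}\right).$$

*For $\hat{\boldsymbol\theta}_{\mathrm{EB}}$, the supremum converges to this value.*

The proof is given in Appendix A.7.

For $q\ge p^{-1/20}$, part (1) matches the known-variance minimax risk $(2+o(1))q\log(1/q)$ [14]. Part (2) places the limit of safe shrinkage at $\gamma=\sqrt{2\pi}$. Below it, no choice of prior or hyper-prior can give both consistency under sparsity and the worst-case risk of the MLE.

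## 4. Discussion

The requirements of scale invariance and adaptivity in [1] are compatible far beyond the usual sparse regime. Their cost is governed by the single number $c(q)/\log p$, and they come into conflict when the proportion of zeros falls to order $(\log p)^{-1/2}$.

Several questions remain. We have no closed form for $c(q)$ when $q>(1-e^{-2})/2$, and we have not determined the exact regret when $q\to0$. The fully Bayes result needs a known subpolynomial bound $B$, and we have not studied computation. The results are asymptotic on a logarithmic scale. For example, $\sqrt{2\pi/\log p}<1$ only when $p>535$, so the threshold is not a numerical guide for small problems.

## Appendix. Proofs of the main theorems

Constants $C$ may change between lines and do not depend on $p$, $\boldsymbol\theta$ or $\sigma$. A quantity is *negligible* if it is $O(p^{-k})$ for every $k$. We write $Z_i=(X_i-\theta_i)/\sigma$, and $\phi$ is the standard normal density. By the Cauchy–Schwarz inequality and Plancherel's identity,

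$$\|h\|_1\le C(\|\widetilde h\|_2+\|(\widetilde h)'\|_2).\tag{A1}$$

### A.1 Proof of Theorem 2.1

Monotonicity is immediate. Positivity will follow from it and part (1).

**The upper bound.** The function $g_0(t)=(1-|t|)_+$ has a non-negative Fourier transform that equals one at zero. Hence, for $G_1\in\mathcal G_q$ and any probability measure $G_2$,

$$\int g_0\widetilde G_1\ge1-q,\qquad \Big|\int g_0e^{-ct^2/2}\widetilde G_2\Big|\le\min\Big\{\sqrt{\frac{2\pi}c},\ 1-\frac{\min(c,1)}{24}\Big\}.\tag{A2}$$

This gives $c(q)\le2\pi/(1-q)^2$.

**A compactness property.** Suppose that $q_n\to q\in(0,1)$, $c_n\to c<\infty$ and $G_{jn}\in\mathcal G_{q_n}$. Suppose also that

$$\int g\,(\widetilde G_{1n}-e^{-c_nt^2/2}\widetilde G_{2n})\to0\tag{A3}$$

for every Lipschitz $g$ supported in $[-1,1]$. Then $c\le c(q)$.

To see this, take vague limits along a subsequence. They are sub-probability measures with atoms of at least $1-q$ at zero. They satisfy (5), because the transforms of $g$ and $ge^{-ct^2/2}$ vanish at infinity. Setting $t=0$ shows that their masses agree, and normalizing can only increase the atoms. This proves the property, and with it the right continuity of $c(q)$.

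**Left continuity.** Fix $0<c<c(q)$. Rescaling a pair with a larger constant gives $G_1,G_2\in\mathcal G_q$ that satisfy (5) on $[-\lambda,\lambda]$ for some $\lambda>1$. Suppose that $c(q')<c$ for all $q'<q$.

For each such $q'$, the functions $\widetilde H_1-e^{-ct^2/2}\widetilde H_2$ with $H_j\in\mathcal G_{q'}$ form a convex subset of $L^2[-1,1]$. By the compactness property, its closure omits zero. Separation gives a real function $W$, the transform of a finite measure on $[-1,1]$, such that

$$\int W\,\mathrm dH_1>\int V\,\mathrm dH_2\quad\text{for all }H_1,H_2\in\mathcal G_{q'},\qquad V=W*N_c.$$

After an affine change, $\inf W=0$ and $\sup W=1$. Bernstein's inequality gives $|W'|\le1$, so $\sup V\ge\kappa:=\int(1-|u|)_+\,\mathrm dN_c>0$. Optimizing over $H_1,H_2$ yields

$$(1-q')W(0)\ge(1-q')V(0)+q'\sup V.$$

In particular, $W(0)\ge q'\kappa$. Since $\int W\,\mathrm dG_1=\int V\,\mathrm dG_2\le(1-q)V(0)+q\sup V$, we also get

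$$\int W\,\mathrm d\{G_1-(1-q)\Delta_0\}\le2(q-q').$$

The function $W(u)\sin^2\{(\lambda-1)u/2\}$ vanishes at zero and has spectrum in $[-\lambda,\lambda]$. Its integrals under $G_1$ and $G_2*N_c$ therefore agree and are at most $2(q-q')$. But the second integral is at least

$$(1-q)\int(q'\kappa-|u|)_+\sin^2\{(\lambda-1)u/2\}\,N_c(\mathrm du).$$

Letting $q'\uparrow q$ gives a contradiction.

**Part (1).** For any $c$-pair in $\mathcal G_q$, we have $1-2q\le\operatorname{Re}\widetilde G_1(1)\le e^{-c/2}$. For the converse, let $c=-2\log(1-2q)\le4$. For $t\in[0,1]$, put $y=t-1/2$ and

$$\varphi_2(t)=\frac{2(1-q)}{e^{-ct^2/2}+e^{-c(1-t)^2/2}},\qquad \varphi_1(t)=e^{-ct^2/2}\varphi_2(t)=(1-q)\{1-\tanh(cy/2)\}.$$

Extend both functions evenly, $\varphi_2$ with period one and $\varphi_1$ with period two. They are continuous, equal one at zero, and have means of at least $1-q$. It remains to show that their Fourier coefficients are non-negative, since they are then the transforms of a $c$-pair in $\mathcal G_q$.

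Let $S(t)=\operatorname{sech}^2(cy/2)$. As $(\log\varphi_2)''=c-c^2S/4\ge0$, the function $\varphi_2$ is convex on $[0,1]$. For $k\ge1$, Pólya's argument gives

$$\int_0^1\varphi_2\cos(2\pi kt)\,\mathrm dt=(2\pi k)^{-2}\int_0^1\varphi_2''\,\{1-\cos(2\pi kt)\}\,\mathrm dt\ge0.$$

The $k$th coefficient of $\varphi_1$ is a positive multiple of $\int_0^1S\sin(\pi kt)\,\mathrm dt$. This is zero for even $k$ and positive for $k=1$. For odd $k\ge3$, it is a positive multiple of

$$S(0)+\int_0^{1/2}S'(t)\cos(\pi kt)\,\mathrm dt.$$

On $[0,1/2]$, $S'$ is non-negative, unimodal and at most $8/(3\sqrt3)$. Its upper level sets are intervals, so the integral has absolute value at most $2\max S'/(\pi k)<0.33$. Since $S(0)\ge\operatorname{sech}^21>0.41$, the coefficient is positive.

The lower bound in part (2) follows by letting $\lambda\downarrow1$ in the next lemma. The lemma also supplies the priors for our statistical lower bounds.

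**Lemma A.1.** (i) *If $0<c<c(q)$, there is a $c$-pair with $G_j\{0\}>1-q$ for $j=1,2$.*

(ii) *For each $\lambda>1$, there are $c$-pairs, indexed by $c\ge1$, such that as $c\to\infty$,*

$$G_1\{0\}\sim\lambda^{-1}\sqrt{2\pi/c},\qquad G_2\{0\}\to1,\qquad \int u^2\,\mathrm dG_2\to0.$$

*In both cases, $G_j(|u|>x)\le C\exp(C\sqrt c-\sqrt x/2)$. In (ii), $C$ depends only on $\lambda$.*

**Proof.** Given $\lambda>1$, choose a real even $K$ whose transform equals one on $[-1,1]$ and has compact support in $(-\lambda,\lambda)$, with $|K(u)|+|K'(u)|\le Ce^{-\sqrt{|u|}}$. A Gevrey cutoff of order $3/2$ provides such a transform [15, Chapter 1]. For probability measures $H_1,H_2$, put

$$\zeta=K*(H_1-H_2*N_c),\qquad A(u)=2\sup_{|y|\le\sqrt c}|\zeta(u+y)|,\qquad a=\int A.$$

Then $\int\zeta=0$ and $a\le2\|\zeta\|_1+4\sqrt c\,\|\zeta'\|_1$. Also $A*N_c\ge|\zeta|$, because $N_c[-\sqrt c,\sqrt c]>1/2$. Consequently

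$$G_1=\frac{H_1+A*N_c-\zeta}{1+a},\qquad G_2=\frac{H_2+A}{1+a}$$

are probability measures, and they satisfy (5). In both constructions below, $\int e^{\sqrt{|u|}}\,\mathrm dH_j\le Ce^{C\sqrt c}$, and the same holds for $N_c$. Subadditivity of $\sqrt{|u|}$ then bounds $|\zeta|$, $A$ and $A*N_c$ by $C\exp(C\sqrt c-\sqrt{|u|})$. This gives the tail bound.

For (i), continuity and rescaling give $q'<q$ and two measures in $\mathcal G_{q'}$ that satisfy (5) on some $[-\lambda,\lambda]$. For these measures, $\zeta=0$. Obtain $H_1,H_2$ by moving their mass outside $[-x,x]$ to zero. As $x\to\infty$, the change in total variation vanishes, so $a\to0$. A large fixed $x$ gives the result.

For (ii), take $H_2=\Delta_0$, and let $H_1$ have weights proportional to $e^{-u^2/(2c)}$ on $(2\pi/\lambda)\mathbb Z$. Poisson summation gives

$$\widetilde H_1(t)=\frac{\sum_ke^{-c(t-\lambda k)^2/2}}{\sum_ke^{-c\lambda^2k^2/2}},\qquad H_1\{0\}\sim\lambda^{-1}\sqrt{2\pi/c}.$$

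On the support of $\widetilde K$, the function $\widetilde H_1-e^{-ct^2/2}$ and its derivative are $O(e^{-c/C})$. By (A1), $a=O(e^{-c/C})$. Splitting the integral at $|u|=c^2$ and using the pointwise bound on $A$ shows that $\int u^2A\to0$. ■

### A.2 Proof of Lemma 3.1

By scaling, take $v_1=1<v_2$. Fix $\eta\in(0,1)$, and put $T^2=(1-\eta)\log p$ and $c=(v_2-1)T^2$. For Lipschitz $g$ supported in $[-1,1]$, let

$$h(x)=\int g(t)e^{T^2t^2/2}e^{iTtx}\,\mathrm dt.$$

Applying (A1) to the derivative of $h(\cdot/T)$ bounds the total variation of $h$ by $C_gT^2e^{T^2/2}$. Integration by parts gives

$$\Big|\int g(t)\{\widetilde G_1(Tt)-e^{-ct^2/2}\widetilde G_2(Tt)\}\,\mathrm dt\Big|=\Big|\int h\,\mathrm d(F_{G_1,1}-F_{G_2,v_2})\Big|\le p^{-\eta/2+o(1)}.$$

Under (7), taking $g=g_0$ and using (A2) gives $c\le(1+o(1))2\pi/(1-q)^2$. Along a subsequence with $q\to1$, this equals $(1+o(1))c(q)$. Along a subsequence on which $q$ has a limit in $(0,1)$, $c$ is bounded and (A3) holds. Compactness and continuity again give $c\le(1+o(1))c(q)$. Now let $\eta\downarrow0$.

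If $q\to0$, take $\eta=1/2$. Then (A2) gives $\min(c,1)\le24(q+p^{-1/4+o(1)})$, which proves the second claim. ■

### A.3 A uniform bound on the loss

All our estimators are equivariant, so in proving upper bounds we take the true $\sigma$ to be one. Let $G_0=p^{-1}\sum_i\Delta_{\theta_i}$, $f_0=f_{G_0,1}$ and $F_0=F_{G_0,1}$. The risk of a coordinatewise rule equals its Bayes risk under $G_0$. Hence the oracle rule is $x+f_0'/f_0$, and

$$R^*=1-\int f_0'^2/f_0.$$

For $f=f_{G,v}$, Jensen's inequality gives $\exp\{v(f'/f)^2/2\}\le1/(\sqrt{2\pi v}\,f)$, as in [5]. Therefore

$$v(f'/f)^2\le2\log\{1/(\sqrt v f)\},\qquad \sqrt v\,|\psi_{G,v}|\le C\sqrt{\log p}.\tag{A4}$$

**Lemma A.2.** *Fix $C_0>1$ and let $\epsilon=p^{-1/2+o(1)}$. Let $\mathcal N$ contain all $(G,v)$ with $v\in[1/C_0,C_0]$ and $\|F_{G,v}-F_0\|_\infty\le2\epsilon$. For $v$ in this interval, put*

$$J(v)=\int\frac{f_0'^2}{f_0+\rho/\sqrt v}.$$

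*The following hold for large $p$, uniformly in $\boldsymbol\theta$.*

(a) *There is a random variable $\Xi\ge0$ with $E\Xi\le p^{-1/20}$ such that, simultaneously for all $(G,v)\in\mathcal N$ and $w\in[0,C_0]$,*

$$\frac1p\sum_i\{X_i+w\psi_{G,v}(X_i)-\theta_i\}^2\le1-J(v)+(w-1)^2J(v)+\Xi.$$

(b) *For every $(G_1,v_1)\in\mathcal N$, $J(v)\le1/v_1+p^{-1/20}$.*

(c) *If $\max_i|\theta_i|\le B$, then $1-J(v)\le R^*+p^{-1/20}$.*

(d) *If $(\boldsymbol\theta,1)\in\Theta(q)$ and $1/p\le q\le1/2$, then $1-J(v)\le2q\log(1/q)+7q+p^{-1/20}$.*

**Proof.** Each derivative of $F_{G,v}-F_0$ is bounded uniformly over $\mathcal N$. We apply the Landau–Kolmogorov inequality

$$\|h^{(j)}\|_\infty\le C_k\|h\|_\infty^{1-j/k}\|h^{(k)}\|_\infty^{j/k}$$

with $k=200$ and $j=1,2$. This gives

$$\|f_{G,v}-f_0\|_\infty+\|f_{G,v}'-f_0'\|_\infty\le p^{-0.49}.\tag{A5}$$

Put $r=\rho/\sqrt v$ and $\chi_r=f_0'/(f_0+r)$. By (A4), $|\chi_r|\le C\sqrt{\log p}$.

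(a) Writing $f=f_{G,v}$, we have

$$|\psi_{G,v}-\chi_r|=\frac{|f'-f_0'-\chi_r(f-f_0)|}{f+r}\le p^{-0.15}.$$

So replacing $\psi_{G,v}$ by $\chi_r$ changes the loss by at most $Cp^{-0.15}(p^{-1}\sum_i|Z_i|+\sqrt{\log p})$.

The averages of $Z_i^2$, $Z_i\chi_r(X_i)$ and $\chi_r(X_i)^2$ have expectations $1$, $-J(v)$ and $\int\chi_r^2f_0\le J(v)$. Their standard deviations are $O(p^{-1/2}\log p)$. So are those of their derivatives in $\log r$, because $|\partial\chi_r/\partial\log r|\le|\chi_r|$. Since $\log r$ ranges over an interval of bounded length, integrating the derivative bounds the expected supremum of each centred average by $O(p^{-1/2}\log p)$. Expanding the square proves (a).

(b) By (A4), the set $\{f_0\le p^{-0.41}\}$ contributes at most $Cp^{-0.41}\rho^{-1}\log p$ to $J(v)$. Its complement has Lebesgue measure at most $p^{0.41}$. With $f_1=f_{G_1,v_1}$, (A5) gives

$$\frac{f_1'^2}{f_1+r}\ge2\chi_rf_1'-\chi_r^2(f_1+r)\ge\frac{f_0'^2}{f_0+r}-Cp^{-0.49}\log p.$$

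Integrate over the complement and use $\int f_1'^2/f_1\le1/v_1$.

(c) By (A4),

$$1-J(v)-R^*\le2\int\min(f_0,r)\log(1/f_0).$$

The interval $[-2B,2B]$ contributes $O(B\rho\log p)=O(p^{-1/12}\log p)$. Outside it, $f_0(x)\le\phi(x/2)$, and the contribution is negligible.

(d) Let $\tau^2=2\log(1/q)$ and $g(x)=-\operatorname{sgn}(x)\min\{|x|,(2\tau-|x|)_+\}$. From $J(v)\ge2\int gf_0'-\int g^2(f_0+r)$, we obtain

$$1-J(v)\le\int(1+2g'+g^2)f_0+r\int g^2.$$

The signals contribute at most $q(3+\tau^2)$ to the first integral. By Stein's identity, the zeros contribute at most

$$E\{Z_1+g(Z_1)\}^2\le4E(|Z_1|-\tau)_+^2\le4q.$$

The last term is $O(\rho\tau^3)$. ■

**Application to (2) and (3).** Assume either (7) or $q\to0$. Rounding $q$ down to a multiple of $1/p$ leaves $\Theta(q)$ unchanged, and under (7) it changes $c(q)$ by a factor $1+o(1)$. Take $\epsilon=p^{-1/2}\log p$ and

$$\mathcal E=\{\|\mathbb F-F_0\|_\infty<\epsilon\}.$$

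Hoeffding's inequality at $O(1/\epsilon)$ quantiles of $F_0$ shows that $P(\mathcal E^c)$ is negligible. On $\mathcal E$, $(G_0,1)\in\mathcal C_q$, so $(\hat G,\hat v)\in\mathcal C_q$ as well. Lemma 3.1 then gives, for a suitable $C_0$,

$$\mathcal C_q\subset\mathcal N,\qquad 1,\hat v\in[v_-,v_+],\qquad v_+/v_-\le1+D.\tag{A6}$$

The event $\mathcal E^c$ contributes negligibly to both risks, whatever the signal sizes. Indeed, a proportion at least $1-q$ of the data lies within $\max_i|Z_i|$ of zero. Since $f_{\hat G,\hat v}\le(2\pi\hat v)^{-1/2}$, we always have

$$\sqrt{\hat v}\le C\max_i|Z_i|/(1-q).$$

Also $\hat\sigma_q^2\le(1+D)\hat v$. The claim follows from (A4) and the Cauchy–Schwarz inequality.

### A.4 Two indistinguishable models

Matching characteristic functions on a band is the usual route to lower bounds for the variance [9–11]. We apply it to the pairs of Lemma A.1 and then transfer the bound to the mean.

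Take either a fixed pair from that lemma, or pairs from (ii) with $c\to\infty$ and $c=O(\log p)$. Suppose that $G_j\{0\}\ge1-q_j+1/\log p$ for $j=1,2$. Fix $\xi>0$ and put

$$T^2=(1+\xi)\log p,\qquad d=c/T^2,\qquad L=(\log p)^3.$$

Let $G_j^T$ be the image of $G_j$ under $u\mapsto u/T$, and let $U$ be uniform on $[-L,L]$. Under $P_j$, the means are drawn independently from $Q_j$ and the noise variance is $\sigma_j^2$, where

$$\begin{aligned}Q_1&=(1-L^{-3})G_1^T+L^{-3}\,U*N_d,&\sigma_1^2&=1,\\ Q_2&=(1-L^{-3})G_2^T+L^{-3}\,U,&\sigma_2^2&=1+d.\end{aligned}$$

By Hoeffding's inequality and the tail bound in Lemma A.1, $(\boldsymbol\theta,\sigma_j)\in\Theta(q_j,B)$ outside an event of negligible $P_j$-probability.

The marginal densities $f_j=f_{Q_j,\sigma_j^2}$ have equal transforms on $[-T,T]$. Fourier inversion gives $\|f_1-f_2\|_\infty\le e^{-T^2/2}$. On $[-L,L]$, we have $f_2\ge L^{-4}/C$. The uniform components cancel in $f_1-f_2$, so $\int_{|x|>L}|f_1-f_2|$ is negligible. Hence

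$$\int(\sqrt{f_1}-\sqrt{f_2})^2\le CL^5p^{-1-\xi}=o(1/p).$$

Thus the total variation distance between the two laws of $\mathbf X$ tends to zero.

The second moment of $Q_2$ is $O(T^{-2}+L^{-1})$. Differentiating the transforms at zero shows that the second moment of $Q_1$ exceeds it by $d$. The fourth moments are $O(L^4)$. Therefore

$$\|\boldsymbol\theta\|^2/p=d+o_{P_1}(1),\qquad \|\boldsymbol\theta\|^2/p=o_{P_2}(1),\qquad \|\mathbf X\|^2/p=1+d+o_{P_j}(1).\tag{A7}$$

**Lemma A.3.** *Every estimator satisfies*

$$\sqrt{\operatorname{Reg}(\hat{\boldsymbol\theta};q_1)}+\sqrt{(1+d)\operatorname{Reg}(\hat{\boldsymbol\theta};q_2)}\ge(1-o(1))\frac d{\sqrt{1+d}}.$$

**Proof.** Clip the estimator to $[-B\sigma_2,B\sigma_2]^p$. This does not increase its loss on $\Theta(q_j,B)$ when $\sigma=\sigma_j$. It also makes the contribution of parameters outside that set negligible under $P_j$. Let $\mathbf t_j=E_j(\boldsymbol\theta\mid\mathbf X)$. This is a coordinatewise rule, so its risk is at least $R^*$ at every parameter. Hence

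$$\frac{E_j\|\hat{\boldsymbol\theta}-\mathbf t_j\|^2}{p\sigma_j^2}=\frac{E_j\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|^2-E_j\|\mathbf t_j-\boldsymbol\theta\|^2}{p\sigma_j^2}\le\operatorname{Reg}(\hat{\boldsymbol\theta};q_j)+O(p^{-1}).\tag{A8}$$

Under $P_j$, the variables $X_i(X_i-t_{ji})=X_iE_j(\sigma_jZ_i\mid X_i)$ are independent, with mean $\sigma_j^2$ and bounded variance. Thus

$$|p^{-1}\langle\mathbf X,\mathbf X-\mathbf t_j\rangle-\sigma_j^2|\le p^{-1/4}$$

with $P_j$-probability tending to one. Let $\mu$ be the minimum of the two laws of $\mathbf X$. On a set of $\mu$-measure $1-o(1)$, both inequalities hold and $\|\mathbf X\|^2/p\le1+d+o(1)$. On this set,

$$d-2p^{-1/4}\le\frac{\langle\mathbf X,\mathbf t_1-\mathbf t_2\rangle}p\le\sqrt{1+d+o(1)}\;\frac{\|\hat{\boldsymbol\theta}-\mathbf t_1\|+\|\hat{\boldsymbol\theta}-\mathbf t_2\|}{\sqrt p}.$$

Integrate with respect to $\mu$, and use (A8) and $d\ge1/(C\log p)$. ■

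**Choice of the pair.** Under (7), we may pass to a subsequence on which $q$ converges. If the limit $q_\infty$ is below one, use Lemma A.1(i) with $c$ just below $c(q_\infty)$. If the limit is one, use Lemma A.1(ii) with

$$c=\frac{2\pi}{\lambda^4(1-q)^2},\qquad\text{so that}\quad G_1\{0\}\sim\lambda(1-q).$$

In either case $q_1=q_2=q$ is allowed, and the limit of $d/\delta$ can be made arbitrarily close to one. In the second case $G_2\{0\}\to1$, so we may also take $q_2=1/2$ or a suitable sequence $q_2\to0$.

### A.5 Proof of Theorem 3.2

Assume (7) first. Apply Lemma A.2(a)–(c) on $\mathcal E$ with $w=\sqrt{v_-v_+}$. Up to terms with expectation $O(p^{-1/20})=o(\delta^2)$, the loss exceeds $R^*$ by at most

$$\frac{(w-1)^2}{v_+}=\Big(\sqrt{v_-}-\frac1{\sqrt{v_+}}\Big)^2\le\Big(1-\frac1{\sqrt{1+D}}\Big)^2.$$

The inequality holds because, by (A6), both terms in the difference lie in $[(1+D)^{-1/2},1]$. Likewise, $|\log w|\le\frac12\log(1+D)$. Lemma 3.1 gives both upper bounds.

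Lemma A.3 with $q_1=q_2=q$ gives

$$\sqrt{\mathcal R_p(q)}\ge\frac{(1-o(1))\,d}{\sqrt{1+d}\,(1+\sqrt{1+d})}=(1-o(1))\Big(1-\frac1{\sqrt{1+d}}\Big).$$

Taking $d/\delta$ close to one proves the lower bound in (1). For (2), take $d/\delta>1-\eta$. The intervals of radius $\frac{1-\eta}2\log(1+\delta)$ around $\log\sigma_1^2$ and $\log\sigma_2^2$ are then disjoint. Since the two laws of $\mathbf X$ merge in total variation, the two error probabilities sum to at least $1-o(1)$.

It remains to prove (1) along subsequences with $(1-q)\sqrt{\log p}\to0$, where $\delta\to\infty$. The MLE gives $\mathcal R_p(q)\le1$. For the lower bound, use $\mathcal R_p(q)\ge\mathcal R_p(1-\gamma/\sqrt{\log p})$ and let $\gamma\downarrow0$. ■

### A.6 Proof of Theorem 3.3

**The empirical Bayes estimator.** For $(1+D)^{-1}\le v\le1+D$,

$$\frac{(v-1)^2}{\max(1,v)}\le\frac{D^2}{1+D}.\tag{A9}$$

Use Lemma A.2(a) with $w=v=\hat v$, part (b) with $v_1=1$ and $v_1=\hat v$, and part (c). Together with (A6), (A9) and Lemma 3.1, these give the bound.

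**The lower bounds.** Part (3) is Lemma A.3 with $q_1=q$ and $q_2=1/2$. For part (2), fix a large $c$ in Lemma A.1(ii). Take $1-q_1=\lambda^{-2}\sqrt{2\pi/c}$ and $q_2=1/2$, so that $c(q_1)\le\lambda^4c$. Lemma A.3 and Theorem 3.2 give

$$\frac{\sqrt M}2\{\lambda^4c+c(1/2)\}\ge\frac c{1+\xi}.$$

Let $c\to\infty$, and then $\lambda\downarrow1$ and $\xi\downarrow0$.

**The fully Bayes estimator.** The prior mass and testing arguments adapt those in [16] and [5,6]. Let $\Pi$ denote the prior (4). Under it, write $v$ for the noise variance and $G$ for the conditional law of a mean. The true variance is still one. Put

$$\epsilon=\frac{B^2}{\sqrt p},\qquad 1-q'=(1-q)\Big(1-\frac1{\log p}\Big),\qquad \Lambda=\prod_i\frac{f_{G,v}(X_i)}{f_0(X_i)},$$

and define

$$\mathcal E=\{\|\mathbb F-F_0\|_\infty<\epsilon,\ \max_i|X_i|\le2B\},\qquad \mathcal A=\{\omega\ge1-q',\ \|F_{G,v}-F_0\|_\infty\le2\epsilon\}.$$

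Then $P(\mathcal E^c)$ is negligible, and $c(q')\sim c(q)$ by Theorem 2.1.

*Step 1: the marginal likelihood.* Write $G_0=(1-q)\Delta_0+qH_0$. By Carathéodory's theorem, some probability measure $H_1$ on $[-B,B]$ with at most $CB^2$ atoms has the same integrals of $u^je^{-u^2/2}$ as $H_0$ for $0\le j\le20B^2$.

For $|x|\le2B$ and $|u|\le B$, the corresponding Taylor remainder of $e^{xu}$ is at most $e^{-24B^2}$. Also $\int e^{xu-u^2/2}\,\mathrm dH_0\ge e^{-5B^2/2}$. Thus $f_{H_1,1}\ge(1-1/p)f_{H_0,1}$ on $[-2B,2B]$.

Divide $[-B,B]$ into $p^2$ equal cells, and let $U_1,\dots,U_k$ be those charged by $H_1$. Suppose that

$$H(U_l)\ge(1-1/p)H_1(U_l)\ \text{ for all }l,\qquad 1-\frac1p\le\frac\omega{1-q}\le1,\qquad 1\le v\le1+p^{-2}.$$

Then $f_{G,v}\ge(1-C/p)f_0$ on $[-2B,2B]$, so $\Lambda\ge1/C$ on $\mathcal E$. The Dirichlet density of $(H(U_l))_{l\le k}$ is at least $p^{-2k}/2$, and the first condition defines a simplex of volume $p^{-k}/k!$. The other two conditions have prior masses at least $(1-q)^{B^3}/p$ and $p^{-2}/2$. Therefore, on $\mathcal E$,

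$$\int\Lambda\,\mathrm d\Pi\ge(1-q)^{B^3}\exp(-CB^2\log p).\tag{A10}$$

*Step 2: posterior concentration.* For any function $h\ge0$, the arithmetic–geometric mean inequality gives

$$E\Big\{\Lambda\prod_ih(X_i)\Big\}\le\Big(\int hf_{G,v}\Big)^p.$$

So Chernoff bounds weighted by $\Lambda$ hold as if the data were sampled independently from $f_{G,v}$. We cover $\mathcal A^c$ by four regions.

- If $v>p$, then $E\Lambda1_{\mathcal E}\le(2B/\sqrt v)^p$.
- If $v<1/p$, the set $\{|x|>1/2\}$ has $f_{G,v}$-probability at most $8B^2v$. On $\mathcal E$ it contains at least half of the data. Hence $E\Lambda1_{\mathcal E}\le(32B^2v)^{p/2}$.
- If $1/p\le v\le p$ and $\|F_{G,v}-F_0\|_\infty>2\epsilon$, Hoeffding's bound at one point gives $E\Lambda1_{\mathcal E}\le2e^{-2B^4}$.
- The region $1/p\le v\le p$, $\omega<1-q'$ has prior mass at most $2(\log p)(1-q)^{B^3}e^{-B^3/\log p}$, and $E\Lambda\le1$.

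Integrate these bounds against $\Pi$ and divide by (A10). Since $(\log p)^4\le B=p^{o(1)}$ and (7) holds, $E\,\Pi(\mathcal A^c\mid\mathbf X)$ is negligible.

*Step 3: the risk.* The estimator is the posterior average of $t_{G,v}(X_i)$, where $t_{G,v}(x)=x+vf'_{G,v}(x)/f_{G,v}(x)$ satisfies $|t_{G,v}|\le B\sqrt v$.

Given the standardized means $\mathbf m\in[-B,B]^p$, the posterior density of $u=v^{-1/2}$ is proportional to $u^{p-1}e^{-\|u\mathbf X-\mathbf m\|^2/2}$. In particular, the posterior is proper for $\mathbf X\ne\mathbf 0$. Integration by parts gives

$$(p-2)E(v\mid\mathbf X,\mathbf m)=\|\mathbf X\|^2-\langle\mathbf X,\mathbf m\rangle E(\sqrt v\mid\mathbf X,\mathbf m),$$

so $E(v\mid\mathbf X)\le CB^2\|\mathbf X\|^2/p$. By Step 2 and the Cauchy–Schwarz inequality, the part of the estimation error coming from $\mathcal A^c$ has negligible mean square.

On $\mathcal A$, Lemma 3.1 applied with $q'$ gives $(1+D)^{-1}\le v\le1+D$, where $D\le(1+o(1))\delta$. Hence $(G,v)\in\mathcal N$, and $\mathcal E^c$ contributes negligibly. On $\mathcal E$, (A5) gives, with $r=\rho/\sqrt v$,

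$$|t_{G,v}(X_i)-X_i-v\psi_{G,v}(X_i)|=\frac{r\,|t_{G,v}(X_i)-X_i|}{f_{G,v}(X_i)+r}\le\frac{CB\rho}{f_0(X_i)+\rho}.$$

The last bound does not depend on $(G,v)$. Its average square on $\mathcal E$ has expectation at most

$$CB^2\int_{-2B}^{2B}\frac{\rho f_0}{f_0+\rho}\le CB^3\rho=p^{-1/3+o(1)}.$$

Lemma A.2 holds simultaneously over $\mathcal N$. Jensen's inequality and (A9) therefore bound the risk by $R^*+D^2/(1+D)+O(p^{-1/20})$. ■

### A.7 Proof of Theorem 3.4

For part (1), we may assume $q\ge1/p$. Apply Lemma A.2(a), (b) and (d) with $w=v=\hat v$. By (A6) and Lemma 3.1, $(\hat v-1)^2\le(q+p^{-1/5})^2$, which gives the bound.

For the upper bound in (2), Lemma A.2(a) and (b) bound the loss, on the event $\mathcal E$ of Appendix A.3, by

$$1+\hat v(\hat v-2)J(\hat v)+\Xi\le\max(1,\hat v-1)+Cp^{-1/20}+\Xi.$$

No bound on the signals is used. Moreover, $\hat v-1\le D\le2\pi/\gamma^2+o(1)$.

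For the lower bound, the MLE is minimax when the variance and a support of size $\lfloor qp\rfloor$ are known. So every estimator has worst-case risk at least $\lfloor qp\rfloor/p\to1$.

Now use the models of Appendix A.4 with $q_1=q$ and $q_2\to0$. Consistency under sparsity and (A7) imply that $\|\hat{\boldsymbol\theta}\|^2/p\to0$ in $P_2$-probability. This statistic depends only on $\mathbf X$, so the same holds under $P_1$. By (A7) again,

$$\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|^2/p=d+o_{P_1}(1).$$

Under $P_1$, the variance is one and the parameter belongs to $\Theta(q)$ with probability tending to one. The worst-case risk is therefore at least $d-o(1)$. Since $d/\delta$ can be taken arbitrarily close to one and $\delta\to2\pi/\gamma^2$, the proof is complete. ■
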